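# A Two-Thirds Law for Influence Blocking in Undirected Networks under the Competitive Linear Threshold Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A campaign against a rumor protects its own seed nodes, and it also spreads. We ask how much the spreading is worth in the competitive linear threshold (CLT) model of He, Song, Chen and Jiang. If an $\varepsilon$ fraction of the nodes is merely immunized, a rumor can still grow to order $1/\varepsilon$ times its initial size. We prove that if a random $\varepsilon$ fraction starts a competing cascade instead, this factor falls to $4\varepsilon^{-2/3}$ in expectation, on every regular undirected network and for every set of rumor seeds. The exponent is optimal even for a defender who knows the rumor seeds and has unlimited computing power. We determine the worst-case factor up to a constant for all positive and negative propagation rates. The upper bound extends to every simple graph with a loss of $O(\log^2(1/\varepsilon))$, when sets are measured by total degree. As a consequence, the worst-case number of positive seeds needed to hold $m$ rumor seeds to one percent of an $n$-node regular network scales as $m^{3/2}/\sqrt n$, which is much smaller than $m$ when $m\ll n$.

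## 1 Introduction

When a false claim circulates in a social network, one response is to persuade some users of the truth and let them pass it on. He, Song, Chen and Jiang [6] formalized this as *influence blocking maximization* (IBM) under the *competitive linear threshold* (CLT) model. Each user has separate thresholds for the two messages and keeps the first message that crosses its threshold. The defender sees the negative seeds and chooses a limited number of positive seeds.

Research on this problem has concentrated on finding good seeds for a given instance. The experiments in [6] suggest a different question. They use undirected networks with normalized weights, scaled by propagation rates $p^+$ and $p^-$. Random positive seeds had almost no effect there. Even well-chosen seeds had to outnumber the negative ones by a factor of 20 to 30 to remove nine tenths of the rumor, which the authors interpret as an advantage for the first mover. What, then, does a given budget guarantee on all such networks? And how much of the guarantee is due to the fact that positive seeds spread?

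We answer these questions in terms of the *amplification* of the rumor, the ratio of its expected final size to its initial size. For a budget of an $\varepsilon$ fraction of the nodes, define

$$
\Lambda=\min\Big\{\frac1{1-p^-},\ \ \varepsilon^{-2/3}+\frac{1-p^+}{\varepsilon}\Big\},\tag{1.1}
$$

where $1/0=\infty$. We prove three results.

- There are regular graphs on which every choice of positive seeds leaves amplification $\Omega(\Lambda)$ (Theorem 4.1).
- On every regular network, random positive seeds give amplification at most $4\Lambda$ (Theorem 4.2).
- On every simple graph, whatever its size and degrees, random positive seeds give amplification $O(\Lambda\log^2(e/\varepsilon))$, with size measured by total degree (Theorem 5.1).

Thus at $p^-=1$, the worst-case amplification is $\Theta(1/\varepsilon)$ for seeds that do not spread and $\Theta(\varepsilon^{-2/3})$ for seeds that spread as well as the rumor.

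The exponent comes from a balance. In $\tau$ steps the positive campaign can grow to density $\varepsilon\tau$, and a chain of rumor transmissions should then last about $1/(\varepsilon\tau)$ steps. During those steps, however, the rumor can cut the campaign off from a region $\tau^2$ times as large as the negative seed set. The two terms agree at $\tau=\varepsilon^{-1/3}$. The difficulty is that positive nodes come in clusters, which a rumor might avoid. We show that in an undirected network, a chain that keeps meeting the same clusters soon runs into itself.

Section 2 reviews related work, and Section 3 gives the model. Section 4 defines the problem and solves it for regular networks. Section 5 treats arbitrary degrees, and Section 6 discusses the hypotheses. The lower bound is proved in the Appendix.

## 2 Related Work

The linear threshold model and its live-edge description are due to Kempe et al. [7]. Separate thresholds for competing cascades were proposed by Borodin et al. [2] and by He et al. [6]. Budak et al. [3], Tong et al. [14] and Simpson et al. [13] study blocking in independent cascade models, and Xie et al. [15] study blocking by deletion. These works compare an algorithm with the optimum of an instance, whereas we bound the optimum itself. Goyal and Kearns [5] ask how a network amplifies a budget advantage, but for equilibria of a different contagion game.

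For a single cascade on an undirected graph, Schoenebeck and Tao [11] bound the spread in terms of the degrees of the seeds. Schoenebeck, Tao and Yu [12] use reverse random walks and the birthday paradox to show that one seed in a $q$-clique activates fewer than $3\sqrt q$ nodes in expectation. Their analysis is the closest to ours, and our lower bound uses cliques at this birthday scale. We know of no earlier general bound on amplification in the CLT model that depends only on $\varepsilon$ and improves the order $1/\varepsilon$ given by immunization.

Our proofs draw on random walk methods. Kim et al. [8] study self-intersection times. Peres et al. [10] and Ben-Hamou et al. [1] relate intersections of walks to return probabilities. On irregular graphs, the relation in [1] discounts each intersection by the degree of its node. We need the undiscounted count, which is the reason for Section 5. Ordering the nodes to analyze two walks is reminiscent of Coppersmith et al. [4], and Lemma 4.1 is a form of the spine construction of Lyons et al. [9].

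## 3 Competitive Linear Threshold Model

A *network* is a set $V$ of $n$ nodes with symmetric weights $c_{uv}=c_{vu}\ge0$, where $c_{vv}=0$ and $d(v)=\sum_uc_{uv}>0$. It is *regular* if $d$ is constant, and it is a *simple graph* if all weights are 0 or 1. Put $\operatorname{vol}(U)=\sum_{v\in U}d(v)$. The random walk on the network has transition matrix $K(v,u)=c_{uv}/d(v)$. As in the experiments of [6], the influence weights are

$$w^+_{uv}=p^+K(v,u),\qquad w^-_{uv}=p^-K(v,u),\qquad p^+,p^-\in[0,1].$$

Each node draws independent uniform thresholds $\theta_v^+,\theta_v^-\in[0,1]$. At step 0, a nonempty set $N_0$ is negative and a disjoint set $S$ is positive. At each later step, an inactive node $v$ becomes negative if the total $w^-$-weight from negative nodes has reached $\theta_v^-$. Otherwise it becomes positive if the total $w^+$-weight from positive nodes has reached $\theta_v^+$. Active nodes never change state. We write $N_\infty$ for the final negative set.

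We use an equivalent *link process*. Every node $v$ draws a positive link $f(v)$ and a negative link $g(v)$ from $K(v,\cdot)$. These links are *live* with probabilities $p^+$ and $p^-$ respectively, and all choices are independent. An inactive node becomes negative if its negative link is live and points to a negative node. Otherwise it becomes positive if its positive link is live and points to a positive node.

The equivalence follows by the induction used in [6, 7]. Let $W_t^\pm$ be the weight that $v$ receives from the nodes of each sign after step $t$, with $W^\pm_{-1}=0$. Given the history, in either process an inactive $v$ meets the condition for a sign at step $t+1$ with probability $(W_t^\pm-W_{t-1}^\pm)/(1-W_{t-1}^\pm)$, independently over nodes and signs.

He et al. also describe the final states through distances in the two link graphs. We use neither that description nor the submodularity theorem derived from it. A positive path transmits nothing past a node that is already negative, and we account for this interference explicitly.

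## 4 Rumor Amplification Problem

In this section we define the problem, state the lower bound, and prove the matching upper bound for regular networks.

### 4.1 Problem definition.

For a possibly random positive seed set, chosen independently of the thresholds, the *amplification* is

$$\operatorname{amp}=\frac{\mathbb E\operatorname{vol}(N_\infty)}{\operatorname{vol}(N_0)}.$$

On a regular network it equals $\mathbb E|N_\infty|/|N_0|$, so minimizing it under a budget is exactly the IBM problem.

*Random seeding at rate* $\varepsilon\in(0,1]$ marks each node independently with probability $\varepsilon$ and takes $S$ to be the marked nodes outside $N_0$. The set $N_0$ is arbitrary, but does not depend on the marks. If a hard budget is required, one can condition on there being at most $2\varepsilon n$ marks. By Markov's inequality, this at most doubles our upper bounds.

We first state what no defender can achieve.

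**Theorem 4.1.** *Let $\lambda$ and $\mu$ be integers with $1\le\lambda\le\Lambda/28$ and $1\le\mu\le4\lambda$. Take one or more disjoint cliques of size $16\lambda^2$, each containing $\mu$ negative seeds. Every positive seed set with $\mathbb E|S|\le\varepsilon n$ has $\operatorname{amp}\ge\lambda/16$.*

The proof is in the Appendix. Since $\operatorname{amp}\ge1$ always holds, this gives an $\Omega(\Lambda)$ lower bound for all values of the parameters.

### 4.2 Reduction to a random walk.

This subsection applies to every network under random seeding.

The *depth* of $v$ is the least $t$ with $g^t(v)\in N_0$, whether or not the links are live. Let $X$ be a random walk, independent of everything else, whose starting point is drawn from $N_0$ in proportion to $d$. Let $\rho$ be the first time it repeats a node. Let $\zeta\le\rho$ be the first positive time at which it repeats a node or is in $N_0$. For $t<\zeta$, obtain $g_t$ from $g$ by setting $g_t(X_i)=X_{i-1}$ for $1\le i\le t$.

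**Lemma 4.1.** *For every $t\ge0$ and every function $\Phi\ge0$,*

$$\mathbb E\sum_{v\text{ of depth }t}d(v)\,\Phi(v,g)=\operatorname{vol}(N_0)\,\mathbb E\big[\mathbf 1_{t<\zeta}\,\Phi(X_t,g_t)\big].$$

*Proof.* A node of depth $t$ has a unique $g$-path $x_t,\dots,x_0$ of distinct nodes, of which only $x_0$ is in $N_0$. Conditioning on this path leaves all other links unchanged. Symmetry of $c$ gives

$$d(x_t)\prod_{i=1}^tK(x_i,x_{i-1})=d(x_0)\prod_{i=1}^tK(x_{i-1},x_i).$$

Sum over the paths. ∎

Fix $\tau=\lfloor\varepsilon^{-1/3}\rfloor-1$. The *trail* of $v$ is the sequence $v,f(v),\dots,f^\tau(v)$. It is *full* if its nodes are distinct. It *fires* if some $f^a(v)$ with $a\le\tau$ is marked and the $a$ positive links leading to it are live. Given $f$, disjoint full trails fire independently, each with probability

$$\varphi=\varepsilon\sum_{a=0}^\tau\big((1-\varepsilon)p^+\big)^a.$$

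For $0\le x<1$ we have $x^s\le1/(1+s(1-x))$, and hence $\sum_{a<s}x^a\ge s/(1+s(1-x))$. It follows that

$$
\varepsilon\le\varphi\le\varepsilon^{2/3},\qquad \frac1\varphi-1\le2\varepsilon^{-2/3}+\frac{1-p^+}{\varepsilon}.\tag{4.1}
$$

Let $R(g)$ be the set of nodes of depth at most $\tau$. The trail of an index $i$ means the trail of $X_i$. Call $i<\zeta$ *exposed* if its trail meets $R(g_i)$.

For $t<\zeta$, let $\pi_t$ be the probability, given $X,f,g$, that $X_t$ ends negative when the negative links are $g_t$. Lemma 4.1 gives

$$\operatorname{amp}=\mathbb E\sum_{t<\zeta}\pi_t.\tag{4.2}$$

If $X_t$ ends negative, then $X_1,\dots,X_t$ are all negative, are unmarked, and have live negative links. Therefore

$$\pi_t\le\big((1-\varepsilon)p^-\big)^t,\qquad \operatorname{amp}\le\min\{1/\varepsilon,\ 1/(1-p^-)\}.\tag{4.3}$$

The next lemma captures the additional effect of positive propagation.

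**Lemma 4.2.** *The expected number of exposed indices is at most $(\tau+1)^2$. If $t<\zeta$ and $k$ unexposed indices $i\le t$ have pairwise disjoint full trails, then $\pi_t\le(1-\varphi)^k$.*

*Proof.* Lemma 4.1 with $\Phi=1$ gives $\mathbb E\operatorname{vol}(R(g))\le(\tau+1)\operatorname{vol}(N_0)$. Condition on $g$ and apply the same inequality with $f$ and $R(g)$ in place of $g$ and $N_0$. The nodes whose trails meet $R(g)$ then have expected volume at most $(\tau+1)^2\operatorname{vol}(N_0)$. Applying Lemma 4.1 to the indicator of this set and summing over $t$ proves the first claim.

Let $i\le t$ be unexposed. Then $i>\tau$, so $X_{i+1},\dots,X_t$ have depth greater than $\tau$ under $g_t$. The path from a node of $R(g_t)$ to $N_0$ avoids these nodes and is therefore also a $g_i$-path. Hence $R(g_t)\subseteq R(g_i)$, and the trail of $i$ avoids $R(g_t)$.

Under $g_t$, no node of this trail can be negative by step $\tau$. If the trail fires, positive influence passes along it and reaches $X_i$ by step $\tau$. Then $X_t$ cannot become negative. ∎

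Call $i<\rho$ *clean* if $X_0,\dots,X_i,f(X_i),\dots,f^\tau(X_i)$ are distinct. Up to its first repetition, this sequence has the law of the walk. Thus

$$\mathbb E\,\#\{i<\rho:\ i\text{ is not clean}\}=\sum_i\Pr(i<\rho\le i+\tau)\le\tau.\tag{4.4}$$

### 4.3 The two-thirds law on regular networks.

It remains to find many disjoint trails. We do so by converting each intersection of two trails into a self-intersection of the walk.

**Lemma 4.3.** *On a regular network, the expected number of clean indices whose trail meets the trail of an earlier clean index is at most $\tau(\tau+1)$.*

*Proof.* Suppose $j<i$ are clean and their trails meet. Let $z=f^a(X_i)$ be the first node on the trail of $i$ that lies on the trail of $j$. As $i$ is clean, $z\notin\{X_0,\dots,X_{i-1}\}$. On the trail of $j$, let $y$ be the last node before $z$ that belongs to $\{X_0,\dots,X_{i-1}\}$. Write $z=f^b(y)$, so that $0\le a\le\tau$ and $1\le b\le\tau$. Consider the sequence

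$$X_0,\dots,X_i,\ f(X_i),\dots,f^a(X_i),\ f^{b-1}(y),\dots,f(y),\ y.$$

Its nodes are distinct, except that the last repeats an earlier one.

The probability of specified values of $X_0,\dots,X_i$ and of these $a+b$ links is the starting probability times a product of entries of $K$. On a regular network $K$ is symmetric, so we may reverse the last $b$ factors. The result is the probability that the walk follows the displayed sequence, making its first repetition at the last step.

For fixed $(a,b)$, the sequence determines $i$ and all the specified values, and different sequences describe disjoint events for the walk. Each of the $\tau(\tau+1)$ pairs $(a,b)$ therefore contributes at most 1. ∎

**Theorem 4.2.** *On every regular network and for every $N_0$, random seeding at rate $\varepsilon$ gives*

$$\mathbb E|N_\infty|\le4\Lambda\,|N_0|.$$

*Proof.* Discard the indices below $\zeta$ that are exposed, are not clean, or are counted in Lemma 4.3. Their expected number is at most $2(\tau+1)^2\le2\varepsilon^{-2/3}$, and each contributes at most 1 to (4.2). The remaining indices have disjoint full trails. By Lemma 4.2, the $k$th of them contributes at most $(1-\varphi)^k$. Hence

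$$\operatorname{amp}\le2\varepsilon^{-2/3}+\frac1\varphi-1\le4\varepsilon^{-2/3}+\frac{1-p^+}\varepsilon.$$

Combine this with (4.3). ∎

**Corollary 4.1.** *Let $p^-=1$ and $|N_0|=\delta n$, where $\delta\le1/400$.*

1. *If $p^+=1$, random seeding at rate $(400\delta)^{3/2}$ gives $\mathbb E|N_\infty|\le n/100$ on every regular network.*
2. *If $1/(4\delta)$ is an integer, there are arbitrarily large regular instances on which every set of at most $(\delta/7)^{3/2}n$ positive seeds leaves $\mathbb E|N_\infty|\ge n/64$. If $p^+=0$, the same holds for every set of at most $\delta n/7$ seeds.*

*Proof.* Apply Theorem 4.2, and Theorem 4.1 with $\lambda=1/(4\delta)$ and $\mu=4\lambda$. ∎

## 5 Graphs with Arbitrary Degrees

On an irregular graph, the reversal in Lemma 4.3 costs a factor $d(z)/d(y)$, which is unbounded when trails merge at hubs. We replace it by two estimates. Each node receives a cost that measures how likely the walk is to repeat itself there. We show that the walk accumulates little cost before its first repetition, and that intersections of trails can be charged to this cost.

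Throughout this section the network is a simple graph, and $C$ denotes absolute constants. By (4.3) we may assume $\varepsilon\le1/100$. Put

$$T=\lceil8\varphi^{-1}\ln(1/\varepsilon)\rceil,\qquad L=\ln T,\qquad\gamma=1-1/T.$$

Then $1\le\tau\le T\le\varepsilon^{-2}$ and $\gamma^{-T}\le4$. A subscript $x$ on $\Pr$ or $\mathbb E$ indicates that the walk starts at $x$.

### 5.1 Return probabilities.

Define

$$\Gamma(y,z)=\sum_{t\ge1}\gamma^tK^t(y,z),\qquad\beta(z)=\Gamma(z,z)+\frac1{d(z)},\qquad\kappa(z)=\frac{\beta(z)}{d(z)}.$$

We call $\beta(z)$ the *cost* of $z$. Write

$$A_t=\sum_{s=0}^t\beta(X_s),\qquad A_{-1}=0,\qquad b_t(x)=\mathbb E_x\min\{1,A_t\}.$$

**Lemma 5.1.** *For all $y,z$, we have $\Gamma(y,z)\le\beta(z)\sqrt{\kappa(y)/\kappa(z)}$.*

*Proof.* The matrix $K$ is reversible, and $\sum_{t\ge2}(\gamma x)^t\ge0$ for $x\in[-1,1]$. Hence

$$M(y,z)=\frac1{d(z)}\sum_{t\ge2}\gamma^tK^t(y,z)+\frac1{d(y)d(z)}$$

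is symmetric and positive semidefinite. Its diagonal is $\kappa$. Since $K(y,z)\le1/d(y)$, we obtain $\Gamma(y,z)\le d(z)M(y,z)\le d(z)\sqrt{\kappa(y)\kappa(z)}$. ∎

**Lemma 5.2.** *For every $x$,*

$$b_{2T}(x)\le C\big(L\,\mathbb E_x\gamma^\rho+1/d(x)+T^{-2}\big).$$

*Consequently, for every starting distribution,*

$$\sum_{k=0}^{T-1}\mathbb E\big[\mathbf 1_{kT<\rho}\,b_{2T}(X_{kT})\big]\le CL.\tag{5.1}$$

*Proof.* Kill the walk after an independent time $\xi$ with $\Pr(\xi\ge t)=\gamma^t$. The killed walk repeats a node with probability $r=\mathbb E_x\gamma^\rho$. Let $F(y,z)\le\Gamma(y,z)$ be the probability that the killed walk from $y$ visits $z$ at a positive time. Since $\Gamma(z,z)=F(z,z)/(1-F(z,z))$,

$$\min\{1,\beta(z)\}\le2F(z,z)+1/d(z).\tag{5.2}$$

Put $\Psi_t=\sum_{s<t}F(X_t,X_s)$. Let $\theta$ be the first $t$ at which one of the following holds:

$$t>\xi,\qquad t>2T,\qquad t=\rho,\qquad A_t>1,\qquad\Psi_t>1.$$

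The set $P=\{X_s:s<\theta\}$ has at most $2T+1$ nodes and total cost at most 1. Let $Z$ count the nodes of $P$ that the killed walk visits more than once. The Markov property, applied at each $s$ and at $\theta$ respectively, gives

$$\mathbb EZ=\mathbb E\sum_{s<\theta}F(X_s,X_s),\qquad \mathbb EZ\ge\Pr(\theta\le\xi,\ \Psi_\theta>1).\tag{5.3}$$

We bound $\mathbb EZ$ from above. Let $J=\lceil8\log_2T\rceil$. If $Z>0$, let $\sigma$ be the first time at or after $\theta$ at which the walk is in $P$, and write $X_\sigma=X_u$ with $u<\theta$. Call this return *exceptional* if $\kappa(X_s)<2^{-J}\kappa(X_u)$ for some $u<s<\theta$.

For a fixed $u<\theta$, once the walk reaches a node with such a small value of $\kappa$, Lemma 5.1 bounds its probability of returning to $X_u$ by $2^{-J/2}\le T^{-4}$. Exceptional returns therefore contribute at most $(2T+1)^2T^{-4}\le9T^{-2}$ to $\mathbb EZ$.

For a return that is not exceptional, condition on the walk up to $\sigma$. Divide $P\setminus\{X_u\}$ into three parts.

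- Among the nodes $X_s$ with $s<u$, the expected number visited again is $\Psi_u\le1$.
- A node $X_s$ with $s>u$ and $\kappa(X_s)\ge\kappa(X_u)$ is visited again with probability at most $\beta(X_s)$.
- The remaining nodes form at most $J$ classes, in each of which $\kappa$ varies by a factor of at most 2. After the walk first hits a class, it visits any other node $z$ of that class with probability at most $2\beta(z)$.

The conditional expectation of $Z$ is thus at most $J+4$. Since $\Pr(Z>0)\le r$,

$$\mathbb EZ\le(J+4)r+9T^{-2}.\tag{5.4}$$

The event $\xi\ge2T$ is independent of the walk and has probability at least $1/16$. On this event, the definition of $\theta$ gives

$$\min\{1,A_{2T}\}\le\sum_{s<\theta}\beta(X_s)+\mathbf 1_{\theta\le\xi}\Big(\mathbf 1_{\theta=\rho}+\mathbf 1_{\Psi_\theta>1}+\mathbf 1_{\theta<\rho}\min\{1,\beta(X_\theta)\}\Big).$$

At any time $s\ge1$ at which it is alive, the killed walk next steps back to $X_{s-1}$ with probability $\gamma/d(X_s)$. Hence the expected sum of $1/d(X_s)$ over $1\le s\le\xi$ with $s<\rho$ is at most $2r$. Also $\mathbb E[\mathbf 1_{\theta\le\xi}F(X_\theta,X_\theta)]\le r$. By (5.2) and (5.3),

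$$b_{2T}(x)/16\le3\,\mathbb EZ+5r+1/d(x).$$

Together with (5.4), this proves the first claim.

For (5.1), suppose $kT<\rho$. The walk started at time $kT$ takes at least $\rho-kT$ steps to repeat one of its own nodes, and

$$\sum_{k:\,kT<\rho}\gamma^{\rho-kT}\le\frac1{1-\gamma^T}\le2.$$

Moreover, $\mathbb E[\mathbf 1_{kT<\rho}/d(X_{kT})]\le\Pr(\rho=kT+1)$ for $k\ge1$. Now sum the first claim over $k$. ∎

### 5.2 Intersections of trails.

Fix a linear order $\preceq$ on $V$ along which $\kappa$ is nondecreasing. By Lemma 5.1,

$$\Gamma(y,z)\le\beta(z)\qquad\text{whenever }y\preceq z.\tag{5.5}$$

Define

$$
\begin{aligned}
H(x,z)&=\Pr\nolimits_x(X_a=z\text{ and }A_a\le1\text{ for some }1\le a\le\tau),\\
\alpha(x,z)&=\Pr\nolimits_x(X_a\preceq z\text{ for some }1\le a\le\tau).
\end{aligned}
$$

Then $H\le\alpha$, and

$$\sum_zH(x,z)\beta(z)\le b_\tau(x).\tag{5.6}$$

Terms with $\alpha=0$ are omitted below.

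**Lemma 5.3.** *For every $x$,*

$$\sum_z\frac{H(x,z)^2}{\alpha(x,z)}\le CL\,b_\tau(x)+4T^{-4}.$$

*Proof.* We suppress $x$. Call $z$ a *record* of the walk if, for some $1\le a\le\tau$, we have $X_a=z$, $A_a\le1$, and $X_1,\dots,X_{a-1}\succ z$. Let $H^*(z)$ be the probability of this event.

A visit counted by $H(z)$ either makes $z$ a record, or comes within $\tau$ steps after the first entry into $\{y:y\preceq z\}$ at a positive time. By (5.5), $H\le H^*+4\alpha\beta$. So either $H\le8\alpha\beta$ or $H\le2H^*$, and in both cases

$$H^2/\alpha\le8H\beta+4(H^*)^2/\alpha.$$

The first term sums to at most $8b_\tau$ by (5.6).

Put $\eta=T^{-5}$. The set $\{z:\alpha(z)<\eta\}$ is an initial segment of the order, and the walk visits it during steps $1,\dots,\tau$ with probability at most $\eta$. Its contribution to $\sum_z(H^*)^2/\alpha$ is therefore at most $\tau\eta\le T^{-4}$.

For the other nodes, take an independent copy $X'$ of the walk. Then $H^*(z)^2$ is the probability that $z$ is a record of both walks. Let

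$$W=\frac1{\max\{\eta,\ \alpha(\min(X'_1,\dots,X'_\tau))\}},$$

where the minimum is taken in the order $\preceq$. Every common record with $\alpha(z)\ge\eta$ has $1/\alpha(z)\le W$. Since $\alpha$ is the distribution function of this minimum, $\Pr(W\ge s)\le1/s$. Hence $\mathbb EW\le1+\ln(1/\eta)$.

Write a common record as $z=X_{a+1}=X'_{a'+1}$. Let $y=\min(X_1,\dots,X_a)$ and $y'=\min(X'_1,\dots,X'_{a'})$, where an empty minimum lies above all nodes. By symmetry, at the price of a factor 2 we may count only the case $y\preceq y'$.

In that case $z$ is the first node of $X'_1,\dots,X'_\tau$ strictly below $y$. It is thus determined by $X'$ and $X_0,\dots,X_a$, and $X_{a+1}$ equals it with conditional probability at most $1/d(X_a)\le\beta(X_a)$. By independence,

$$\sum_{z:\,\alpha(z)\ge\eta}\frac{H^*(z)^2}{\alpha(z)}\le2\,\mathbb EW\cdot\mathbb E\sum_{a<\tau}\beta(X_a)\mathbf 1_{A_a\le1}\le2(1+5L)\,b_\tau.\qquad∎$$

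Let $\nu$ be the smaller of $T$ and the first $s$ with $A_s>1$. For $i<\nu$ we have $A_{i-1}\le1$, so

$$\min\{1,A_{i+\tau}-A_{i-1}\}\le\min\{2,A_{i+\tau}\}-\min\{2,A_{i-1}\}.$$

Summing over $i$ and using the Markov property gives

$$\mathbb E_x\sum_{i<\nu}b_\tau(X_i)\le2(\tau+1)\,b_{2T}(x).\tag{5.7}$$

**Lemma 5.4.** *For every $x$,*

$$Q(x):=\mathbb E_x\sum_z\ \sum_{j\le i<\nu}H(X_j,z)H(X_i,z)\le C\tau^2L\,b_{2T}(x)+8T^{-2}.$$

*Proof.* Fix $z$ and write $H_i=H(X_i,z)\mathbf 1_{i<\nu}$. Divide time into intervals, starting a new one at every $s\ge1$ with $X_s\preceq z$.

First consider pairs $j<i$ in different intervals. Let $s$ be the first start of an interval after $j$. Given the walk up to $s$, the expectation of $\sum_{i\ge s}H_i$ is at most

$$\sum_{u=0}^{T-1}\sum_{a=1}^\tau K^{u+a}(X_s,z)\le\tau\gamma^{-2T}\Gamma(X_s,z)\le16\tau\beta(z).$$

By (5.6), these pairs contribute at most $16\tau\,\mathbb E_x\sum_{j<\nu}b_\tau(X_j)$ after summing over $z$.

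For pairs in the same interval, let $h_i$ be the sum of $H_j$ over the indices $j\le i$ in the interval of $i$. These pairs contribute $Q_z=\mathbb E_x\sum_ih_iH_i$.

The quantity $\alpha(X_i,z)$ is the conditional probability that a new interval starts in $(i,i+\tau]$. This happens only for the last $\tau$ indices of an interval. Summing over intervals $I$, we get

$$\mathbb E_x\sum_{i<\nu}h_i^2\,\alpha(X_i,z)\le\tau\,\mathbb E_x\sum_I\Big(\sum_{i\in I}H_i\Big)^2\le2\tau Q_z.$$

The Cauchy–Schwarz inequality, used as in the proof of Hardy's inequality, now gives

$$Q_z^2\le2\tau Q_z\cdot\mathbb E_x\sum_{i<\nu}\frac{H(X_i,z)^2}{\alpha(X_i,z)}.$$

Cancel $Q_z$, sum over $z$, and apply Lemma 5.3. The two kinds of pairs together contribute at most $C\tau L\,\mathbb E_x\sum_{i<\nu}b_\tau(X_i)+8\tau T^{-3}$. Inequality (5.7) finishes the proof. ∎

### 5.3 The two-thirds law on simple graphs.

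Divide the indices $0,\dots,T^2-1$ into $T$ consecutive *blocks* of length $T$. An index $i<\rho$ in the block starting at $kT$ is *sound* if:

- (a) it is clean;
- (b) $X_{kT},\dots,X_i$ have total cost at most 1;
- (c) its trail has total cost at most 1.

It is *good* if it is sound and its trail avoids the trails of all earlier sound indices in its block. The good indices of a block thus have disjoint full trails.

**Lemma 5.5.** *The expected number of indices $i<\min\{\rho,T^2\}$ that are not good is at most $C(T+\tau^2L)L$.*

*Proof.* Failures of (a) contribute at most $\tau$ in total, by (4.4). For the other failures, condition on the walk up to a block start $kT<\rho$, with $X_{kT}=x$. Number the indices of the block from zero, so that (b) says $i<\nu$.

Failures of (b) contribute at most $Tb_{2T}(x)$. A given full trail has the same probability as the corresponding walk. Hence indices satisfying (a) and (b) but not (c) contribute at most $\mathbb E_x\sum_{i<\nu}b_\tau(X_i)$, which is bounded in (5.7).

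Now suppose the trails of sound indices $j<i$ meet. Let $z$ be the first node on the trail of $i$ that lies on the trail of $j$. Cleanness gives $z\ne X_j$. The two paths leading to $z$ share only $z$, so their links are independent. Each path has distinct nodes and cost at most 1. Given the walk, the probability of such a pair of paths is at most

$$H(X_j,X_i)+\sum_zH(X_j,z)H(X_i,z),$$

where the first term covers $z=X_i$.

On the event $i-1<\nu$, we have $\Pr(X_i=z,\ i<\nu\mid X_0,\dots,X_{i-1})\le H(X_{i-1},z)$. Each of the two terms therefore has expected sum at most $Q(x)$ over $j<i<\nu$.

By Lemma 5.4, the block contributes at most $C(T+\tau^2L)b_{2T}(x)+16T^{-2}$. Sum over the blocks using (5.1). ∎

**Theorem 5.1.** *There is an absolute constant $C$ such that, on every simple graph without isolated nodes and for every $N_0$, random seeding at rate $\varepsilon$ gives*

$$\mathbb E\operatorname{vol}(N_\infty)\le C\,\Lambda\ln^2(e/\varepsilon)\operatorname{vol}(N_0).$$

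*Proof.* Let $D$ count the indices below $\min\{\zeta,T^2\}$ that are exposed or not good. Lemmas 4.2 and 5.5 give $\mathbb ED\le C(T+\tau^2L)L$.

Suppose $2D+T\le t<\min\{\zeta,T^2\}$. The interval $[0,t]$ contains more than $2D/T$ complete blocks, so one of them has at least $T/2$ good unexposed indices. By Lemma 4.2,

$$\pi_t\le(1-\varphi)^{T/2}\le\varepsilon^4\le T^{-2}.$$

These indices contribute at most 1 to (4.2). By (4.1), $T\ge8\varepsilon^{-2/3}\ln(1/\varepsilon)$, so by (4.3) the indices $t\ge T^2$ contribute at most $e^{-\varepsilon T^2}/\varepsilon\le1$. Therefore

$$\operatorname{amp}\le2\,\mathbb ED+T+2\le C\big(\varphi^{-1}+\tau^2\big)\ln^2(1/\varepsilon).$$

The theorem follows from (4.1) and (4.3). ∎

## 6 Conclusion and Discussions

We have determined the worst-case amplification of a rumor on regular networks in the CLT model, up to a constant, for every seeding fraction and both propagation rates. The same answer holds for volume on all simple graphs, up to a squared logarithm. Formula (1.1) also shows how contagious a correction must be. When $p^-=1$, the full benefit is obtained exactly when $1-p^+=O(\varepsilon^{1/3})$. Any fixed $p^+<1$ leaves the worst-case order $1/\varepsilon$.

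These results do not conflict with the experiments in [6]. The target there is a fraction of the rumor's own unopposed reach, which may be a small part of the network. Corollary 4.1 concerns a fraction of the whole network. For that target, the side with far fewer seeds can succeed without knowing where its opponent starts.

Two examples with $p^+=p^-=1$ show that the hypotheses matter. On a long directed cycle with unit weights, a rumor advances until it reaches the first positive seed, so random seeding leaves amplification of order $1/\varepsilon$.

Arbitrary weights and arbitrary degrees cannot be allowed together either. Take the path $0,\dots,\ell$ with $\ell=\lfloor1/(2\varepsilon)\rfloor\ge1$, weights $c_{i,i+1}=M^i$, and $N_0=\{0\}$. With probability at least $1/2$ there is no positive seed. In that case Lemma 4.1 gives amplification $\mathbb E\zeta$, which tends to $\ell+1$ as $M\to\infty$.

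We have not determined whether the logarithms in Theorem 5.1 are necessary. It would also be useful to find the exact dependence on the range of the edge weights, since the networks in [6] are both weighted and irregular.

## Appendix

### A Proof of Theorem 4.1

Put $q=16\lambda^2$. We first bound the number of nodes from which positive influence could reach a given set.

**Lemma A.1.** *In a clique of size $q$, let $W$ be a fixed set of at most $\lambda$ nodes. Let $U$ be the set of nodes outside $W$ that can be reached from $W$ by following live positive links. Then*

$$\mathbb E|U|\le\min\Big\{6\lambda^{3/2},\ \frac\lambda{1-p^+}\Big\}.$$

*Proof.* From any one node, following live links reaches an $a$th new node with probability at most $(p^+)^a$. Summing gives the second bound.

For the first bound, assume $W\ne\emptyset$ and treat all links as live. Start with the nodes of $W$ known. Reveal the links of known nodes one at a time, adding each target to the known set, until all links of known nodes have been revealed.

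If the final set has $u$ nodes, there are $u$ reveals, and exactly $|W|$ of them point to a node already known. At the $j$th reveal at least $j$ nodes are known, so this happens with conditional probability at least $(j-1)/(q-1)$. Thus $\mathbb E[u(u-1)]\le2\lambda q$, and

$$\mathbb E|U|\le\mathbb E[u-1]\le\sqrt{2\lambda q}<6\lambda^{3/2}.\qquad∎$$

*Proof of Theorem 4.1.* In expectation, at least half of the cliques contain at most $2\varepsilon q$ positive seeds. Condition on $S$ and fix such a clique, with $k$ positive seeds. Since $\Lambda\le2/\varepsilon$, we have $\varepsilon\le1/(14\lambda)$ and $k\le16\lambda/7$.

For $0\le t\le\lambda$, consider the paths $x_0,\dots,x_t$ of distinct nodes in the clique with $x_0\in N_0$ and $x_1,\dots,x_t\notin N_0\cup S$. Call such a path *open* if the negative link of $x_i$ is live and points to $x_{i-1}$ for every $i\ge1$. We have

$$\frac{\mu+k+\lambda}{q-1}\le\frac1{2\lambda},\qquad \lambda(1-p^-)\le\frac1{28}.$$

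The expected number of open paths of length $t$ is therefore at least

$$\mu\Big(1-\frac1{2\lambda}\Big)^t(p^-)^t\ge\frac\mu4.$$

Fix a path and apply Lemma A.1 to $W=\{x_1,\dots,x_t\}$. All nodes of the clique outside $W$ are equally likely to belong to $U$, so

$$\Pr(U\cap S\ne\emptyset)\le\frac{k}{q-\lambda}\,\mathbb E|U|\le4\varepsilon\,\mathbb E|U|.$$

Since $\lambda\le\Lambda/28$, either $\lambda\le\varepsilon^{-2/3}/14$ or $\lambda\le(1-p^+)/(14\varepsilon)$. The probability above is then at most $24/14^{3/2}$ or $4/14$ respectively. Both are below $1/2$.

The set $U$ is independent of the negative links. If the path is open and $U\cap S=\emptyset$, no node of the path can become positive, so $x_t$ becomes negative. Different open paths end at different nodes, because each node has only one negative link.

Summing over $t$, the clique contains at least $\mu\lambda/8$ negative nodes in expectation. Summing over the qualifying cliques and averaging over $S$ gives $\mathbb E|N_\infty|\ge\lambda|N_0|/16$. ∎
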